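# Ridgeless Randomized Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized nonlinear PCA and CCA apply the linear methods to random Fourier features. Their theory treats them as approximations of kernel methods, which for CCA requires a ridge penalty. Yet randomized CCA is run with almost no ridge, on the grounds that randomness regularizes. Without a ridge, its output depends only on the span of the features.

We determine the limiting behaviour of this span in every fixed dimension, for data on a convex domain, when the number of features is proportional to the number of kernel-width cells in the domain. It is governed by an obstacle problem for the complex Monge–Ampère operator. The solution gives the exact exponential rate at which frequencies are reproduced. For uniformly distributed data it also gives the exact fraction of energy lost at each frequency.

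The resulting filter is not a ridge filter. At the Nyquist density a pass band opens, and it grows far beyond the region where the features are that dense. For scalar variables we obtain the filter in closed form.

## 1 Introduction

Principal Component Analysis (PCA) finds the directions of largest variance in one set of variables. Canonical Correlation Analysis (CCA) finds the most correlated directions in two sets. Their kernel versions find nonlinear structure, at a cost cubic in the sample size. Lopez-Paz et al. (2014) made the cost linear by running PCA and CCA on $m$ random Fourier features (Rahimi & Recht, 2007). The resulting methods are called RPCA and RCCA.

Their analysis and their practice concern different regimes. The error bound for RCCA is inversely proportional to the ridge parameter. The real-data experiments set that parameter to $10^{-8}$, where the bound is uninformative, and attribute the regularization to the randomness of the features. With no ridge, CCA sees only the linear span $V$ of the features. To understand the method as it is used, one must know which functions $V$ contains.

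Later work answered this question for features that behave like Gaussian vectors: projecting on their span acts like an additional ridge. For a shift-invariant kernel with spectral density $p$, a ridge retains a fraction $p(\xi)/(p(\xi)+\lambda)$ of the frequency $\xi$. Fourier features in fixed dimension are far from Gaussian, and we show that they follow a different law.

Our main contribution is that law. Let the data lie in a convex body $\Omega\subset\mathbb R^d$, let the kernel have width $1/B$, and let $B\to\infty$ with $m\sim\alpha B^d$. Let $u$ be the largest locally bounded plurisubharmonic function on $\mathbb C^d$ such that
$$
u(\zeta)\le \max_{x\in\Omega}\,x\cdot\operatorname{Im}\zeta,\qquad M(u)\ge \alpha p(\xi)\,d\xi .
$$
Here $M$ is the complex Monge–Ampère operator, and $d\xi$ is Lebesgue measure on $\mathbb R^d\subset\mathbb C^d$. We prove two results.

- The distance from $e^{iB\xi\cdot x}$ to $V$ is $e^{B(u(\xi)+o(1))}$ for most $\xi$ (Theorem 1).
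- For uniform data, the locally averaged squared distance converges to the density of the slack $M(u)-\alpha p\,d\xi$, divided by the Nyquist density (Theorem 2).

These results give the limiting correlation that RCCA finds when two views depend on each other at given frequencies. We solve the obstacle problem explicitly for $d=1$. In every dimension we show that, for large $\alpha$, the pass band reaches frequencies of order $m^{1/d}$, whatever the kernel.

The results are asymptotic in fixed dimension and carry no convergence rates. They concern a ridge of exactly zero, in exact arithmetic. Positive ridges and nonconvex supports are not treated.

### 1.1 Related Work

Bach (2017), Avron et al. (2017) and Erdélyi et al. (2020) bound the number of features needed to imitate a kernel method with a given ridge. Jacot et al. (2020) and Dereziński et al. (2020) derive the effective ridge for Gaussian and sub-Gaussian features. Liao et al. (2020) treat Fourier features when the dimension grows with the sample size. In fixed dimension, Ming & Yu (2025; 2026) prove spectral convergence rates for smooth targets. These are upper bounds over regularity classes, whereas we identify the limit itself.

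The Nyquist density enters through the necessary conditions of Landau (1967). Completeness of exponentials on an interval is described by Beurling & Malliavin (1967), and Seip & Ulanovskii (1997) treat random frequencies. For $d=1$ our obstacle problem is a form of partial balayage (Gustafsson & Sakai, 1994). It is a relative of the constrained equilibrium problems of Rakhmanov (1996) and Kuijlaars (2000).

In several variables, Monge–Ampère measures give necessary densities for sampling and interpolation (Lindholm, 2001; Berman & Ortega-Cerdà, 2018). They also describe Fekete points (Berman et al., 2011) and certain interacting point processes (Berman, 2017). Our counting arguments come from this literature. The new step is a leave-one-out argument. It shows that independent features are, up to subexponential factors and few exceptions, both sampling and interpolating for the weight given by their own approximation error. The two density conditions then become an equation for that error.

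## 2 Random Fourier Features

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $P$ be a distribution on $\Omega$ with density bounded below by a positive constant. Let $p$ be an even, bounded probability density on $\mathbb R^d$ that tends to zero at infinity and has a finite moment of some positive order. The spectral densities of the Gaussian, Laplace and Matérn kernels qualify. The features are
$$
z_j(x)=\cos(B\xi_j\cdot x+b_j),\qquad \xi_j\sim p,\quad b_j\sim\mathcal U(0,2\pi),\quad j\le m, \tag{1}
$$
with all draws independent. We let $B\to\infty$ with $m/B^d\to\alpha\in(0,\infty)$, and put
$$
\mu=\alpha p(\xi)\,d\xi,\qquad \omega=|\Omega|/(2\pi)^d .
$$
The constant $\omega$ is the *Nyquist density*. Translating $\Omega$ only shifts the phases, so we assume $0\in\operatorname{int}\Omega$.

Let $V$ be the complex span of the features, and $V_j$ the span of all but $z_j$. For $\zeta\in\mathbb C^d$, set $e_\zeta(x)=e^{-iB\zeta\cdot x}$ and $h(\zeta)=\max_{x\in\Omega}x\cdot\operatorname{Im}\zeta$. We want to find
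$$
D_B(\zeta)=\operatorname{dist}_{L^2(P)}(e_\zeta,V).
$$
It is convenient to work with distances in the supremum norm on $\Omega$:
$$
E(\zeta)=\operatorname{dist}(e_\zeta,V),\quad E_j(\zeta)=\operatorname{dist}(e_\zeta,V_j),\quad \Delta_j=\operatorname{dist}(z_j,V_j),\quad u_B=\tfrac1B\log E .
$$
The functions $E$ and $E_j$ are norms of holomorphic maps into quotient spaces, so their logarithms are plurisubharmonic (psh). Also $E\le E_j\le e^{Bh}$. We call a set, function or measure *symmetric* if it is invariant under $\zeta\mapsto-\bar\zeta$. Thus $h$, $E$, $D_B$ and $\mu$ are symmetric.

For a complex measure $\sigma$ on $\Omega$, write $\hat\sigma(\zeta)=\int e_\zeta\,d\sigma$. Then $\int z_j\,d\sigma=L_j\hat\sigma$, where
$$
L_jF=\tfrac12\big(e^{-ib_j}F(\xi_j)+e^{ib_j}F(-\xi_j)\big).
$$
The Paley–Wiener theorem and Fourier inversion give, for entire $F$,
$$
|F(\zeta)|\le a\,(1+|\zeta|)^{-d-1}e^{Bh(\zeta)}\quad\Longrightarrow\quad F=\hat\sigma\ \text{ with }\ \|\sigma\|\le CB^d a. \tag{2}
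$$
Fix a smooth, even probability density supported in a small ball around $0$ inside $\Omega$, and let $\Phi$ be its Fourier transform. Then $|\Phi(\zeta)|\ge1/2$ for $|\zeta|\le1$, and $|\Phi(\zeta)|\le C_k(1+|\zeta|)^{-k}e^{h(\zeta)}$ for every $k$.

**Lemma 1.** *For any choice of features, $\max_{|\zeta|\le1}u_B\ge-C$. If $\max_j|\xi_j|\le B^{O(1)}$, then, uniformly in $j$ and locally uniformly in $\zeta$,*
$$
D_B\le E\le B^{O(1)}D_B,\qquad E_j(\zeta)\le B^{O(1)}\max_{|\zeta'-\zeta|\le1/B}E(\zeta').
$$

*Proof.* Take $N=\lceil CB\rceil\ge B$ with $\binom{N+d}{d}>m$. There is a polynomial $Q$ of degree at most $N$, with $\max_{|\zeta|\le1}|Q|=1$, such that $F=Q(\zeta)\Phi(B\zeta/N)^N$ satisfies $L_jF=0$ for all $j$. Since $|Q|\le(1+|\zeta|)^N$, (2) gives $F=\hat\sigma$ with $\|\sigma\|\le e^{O(B)}$. The measure $\sigma$ annihilates $V$, so $|F|\le\|\sigma\|E$. Somewhere in the unit ball $|F|\ge2^{-N}$. This proves the first claim.

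The other claims use a Markov inequality of a familiar type (Borwein & Erdélyi, 1995). Let $g$ be a sum of $n$ exponentials on $[0,1]$ whose exponents have modulus at most $1/(2n)$. Its derivatives at $0$ obey a linear recurrence whose coefficients have total modulus at most $e^{1/2}-1<1$. Hence they are all bounded by $a=\max_{k<n}|g^{(k)}(0)|$.

Let $q$ be the Taylor polynomial of $g$ of degree $10n$. Markov's inequality for polynomials gives $a\le(200n^2)^n\|q\|$. Both $\|g-q\|$ and $\|g'-q'\|$ are at most $2a/(10n)!\le\|q\|/2$. Therefore $\|g'\|\le Cn^2\|g\|$.

Every point of $\Omega$ is the vertex of a cone of fixed shape inside $\Omega$. Applying the last bound on short segments in these cones gives $\|\nabla f\|_\infty\le B^{O(1)}\|f\|_\infty$ for $f\in V+\mathbb Ce_\zeta$. In particular $|f|\ge\|f\|_\infty/2$ on a set of probability $B^{-O(1)}$, which compares $E$ with $D_B$.

Finally, the operator $B^{-2}\partial_1^2+\xi_{j1}^2$ maps $V$ into $V_j$ and multiplies $e_\zeta$ by $\xi_{j1}^2-\zeta_1^2$. Applying it to the residual of a best approximation gives
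$$
|\zeta_1^2-\xi_{j1}^2|\,E_j(\zeta)\le B^{O(1)}E(\zeta).
$$
Of the three circles around $\zeta_1$ with radii $k/(3B)$, $k=1,2,3$, one stays at distance at least $1/(6B)$ from both $\pm\xi_{j1}$. The maximum principle on that circle finishes the proof. ∎

### 2.1 Random Features, Potentials and Monge–Ampère Measures

For smooth psh $v$, let $M(v)$ be the measure on $\mathbb C^d$ with density
$$
(2/\pi)^d\det\big(\partial^2v/\partial\zeta_k\partial\bar\zeta_l\big).
$$
Bedford & Taylor (1982) extend $M$ to locally bounded psh functions. For a convex function of $\operatorname{Im}\zeta$, it is $(2\pi)^{-d}d\xi$ times the real Monge–Ampère measure. In particular,
$$
M(h)=\omega\,d\xi\quad\text{on }\mathbb R^d,\qquad M(h)=0\quad\text{elsewhere}.
$$
Write $v^r$ for the radial mollification of $v$ at radius $r$. It is smooth and psh, and it decreases to $v$ as $r\downarrow0$.

We use the following facts. Those without a separate citation are in Klimek (1991) or Guedj & Zeriahi (2017). In (F2)–(F5), all functions are psh and locally bounded.

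- **(F1)** A sequence of psh functions, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a psh function. If $v_n\to v$ in $L^1_{\rm loc}$, then $v_n^r\to v^r$ locally uniformly. Also $\limsup v_n\le v$, with equality off a pluripolar set. Pluripolar sets meet $\mathbb R^d$ in Lebesgue null sets.
- **(F2)** $M(v_n)\to M(v)$ weakly under monotone or locally uniform convergence. For decreasing sequences, also $gM(v_n)\to gM(v)$.
- **(F3)** $M(\max(v,w))\ge1_{v\ge w}M(v)+1_{v<w}M(w)$, and $M(v+w)\ge M(v)+M(w)$. If $M(v)\ge a^d\mu$ and $M(w)\ge b^d\mu$ with $a,b\ge0$, then $M(v+w)\ge(a+b)^d\mu$ (Dinew, 2009).
- **(F4)** For bounded functions on a ball, $M(v)\ge M(w)$ and $\limsup(v-w)\le0$ at the boundary imply $v\le w$. If $\mu\le M(g)$ with $g$ continuous on the closed ball, then $M(w)=\mu$ has a bounded solution with any given continuous boundary values (Kołodziej, 1995).
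- **(F5)** If $v\le\kappa\log^+|\zeta|$, then $M(v)$ has total mass at most $\kappa^d/d!$.

A *subsolution* is a locally bounded psh function $v$ on $\mathbb C^d$ with
$$
v\le h,\qquad M(v)\ge\mu. \tag{3}
$$

We need two auxiliary functions. The first is $\chi=(\log|\Phi|)^{r}+\log(1+|\zeta|^2)-C$, with mollification radius $r=1$. It is smooth, symmetric and strictly psh. It satisfies $\chi\le h-k\log(1+|\zeta|)+C_k$ for every $k$, and we choose $C$ so that $\chi\le h-\log(1+|\zeta|)$.

The second is a symmetric subsolution $v_*$ with $M(v_*)\ge3^d\mu$. Outside a large cube $[-T,T]^d$ we have $M(h/2)\ge3^d\mu$. Let $g$ be the sum, over the coordinates, of the Green function of $[-T,T]$ with pole at infinity. Then $g$ grows logarithmically. The measure $M(g)$ is a product of arcsine laws, so its density is bounded below on the cube. We may therefore take $v_*=(h+\chi)/2+Cg-C'$ with large constants.

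Randomness enters only through the following notion. A deterministic sequence of feature sets, with $B\to\infty$, is *regular* if:

1. $B^{-d}\sum_j\delta_{\xi_j}\to\mu$ weakly, and $\max_j|\xi_j|\le B^{O(1)}$;
2. for each $\varepsilon>0$ there is $r\in(0,\varepsilon)$ such that, for large $B$, all but $\varepsilon B^d$ indices are *good*, meaning $\Delta_j\ge e^{B(u_B^r(\xi_j)-\varepsilon)}$.

**Lemma 2.** *(a) If psh functions $v_n$ converge to a psh function $v$ in $L^1_{\rm loc}(\mathbb C^d)$, they converge locally in measure on $\mathbb R^d$.*

*(b) If events $\mathcal A_B$ have probabilities that do not tend to zero, there is a regular sequence of feature sets belonging to them. Hence limits valid along all regular sequences hold in probability. The same is true for two independent batches of features, with $\mu$ the sum of their intensities.*

*Proof.* (a) This is an argument of Cegrell (1998). Since $v>-\infty$ almost everywhere on $\mathbb R^d$, we may truncate all the functions from below. Let $g$ be a weak $L^2$ limit point on a real cube. Suitable convex combinations of the $v_n$ converge to $g$ almost everywhere on the cube, and to $v$ in $L^1_{\rm loc}(\mathbb C^d)$. By (F1), $g=v$. Weak convergence and $\limsup v_n\le v$ together give convergence in $L^1$ of the cube.

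(b) Let $\mathcal C$ be the family of psh functions $v\le h$ with $\max_{|\zeta|\le1}v\ge-C$. For $\xi\sim p$,
$$
\sup_{v\in\mathcal C}\ \mathbb P\big(v(\xi)<v^r(\xi)-\varepsilon/2\big)\to0\qquad(r\to0).
$$
Indeed, if $v_n\in\mathcal C$ and $r_n\to0$, then $v_n$ and $v_n^{r_n}$ have a common $L^1_{\rm loc}$ limit along a subsequence, and (a) applies.

The function $B^{-1}\log E_j$ lies in $\mathcal C$, dominates $u_B$, and is independent of $(\xi_j,b_j)$. Given everything except $b_j$, the distance $\Delta_j$ is a seminorm of $(\cos b_j,\sin b_j)$ whose maximum is at least $E_j(\xi_j)/2$. It is therefore at least $E_j(\xi_j)|\cos(b_j-b)|/2$ for some fixed $b$. So $\Delta_j\ge E_j(\xi_j)/B$, except with probability $O(1/B)$.

Fix $\eta>0$. For $\varepsilon=1/k$ we can now choose $r_k<1/k$ and $B_k$ so that, for $B\ge B_k$, the expected number of indices that are not good is at most $\eta2^{-k}B^d/k$. By Markov's inequality, with probability at least $1-\eta$ condition 2 holds for all $k$ with $B_k\le B$. Condition 1 holds in probability, by the law of large numbers and the moment assumption. Take $\eta<\limsup\mathbb P(\mathcal A_B)$. For two batches, apply these estimates to each batch. ∎

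Suppose that $u_B\to w$ in $L^1_{\rm loc}$ along a regular sequence. Lemma 1 and (F1) give, on each compact set and for large $B$,
$$
\max_jE_j\le e^{B(w^{s}+o(1))}\quad\text{for every fixed }s>0,\qquad \Delta_j\ge e^{B(w^r(\xi_j)-2\varepsilon)}\quad\text{for good }j. \tag{4}
$$

## 3 Principal Component Analysis (PCA)

RPCA rotates the features into uncorrelated components. Before centering and truncation, these components span $V$. Thus $D_B(\xi)$ is the smallest error with which a linear combination of them can reproduce the frequency $B\xi$.

### 3.1 The Span of Randomized PCA

The link between dimensions and Monge–Ampère masses is the following lemma. It repackages the local Morse inequality (Berman, 2004) and the peak function construction (Tian, 1990).

**Lemma 3.** *(a) Let $w$ be locally bounded and psh, and let $K$ be compact. Suppose that for every bounded open $U\supset K$ and every $\varepsilon>0$ there is $r\in(0,\varepsilon)$ with the following property. For large $B$, some finite-dimensional space $X$ of entire functions has $\dim X\ge(a-\varepsilon)B^d$ and*
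$$
\sup_U|F|e^{-Bw^r}\le e^{\varepsilon B}\sup_K|F|e^{-Bw^r}\qquad(F\in X).
$$
*Then $a\le M(w)(K)$.*

*(b) Let $\varphi$ be smooth and strictly psh on $\mathbb C^d$, and let $W$ be bounded and open. Impose at most $aB^d$ of the conditions $L_jF=0$, where $a<M(\varphi)(W)$. For large $B$, some entire $F$ satisfies these conditions, has $\int|F|^2e^{-2B\varphi}=1$, and has $|F(\zeta)|\ge e^{B\varphi(\zeta)}$ at some $\zeta\in W$.*

*Proof.* A smooth real function has an expansion $\varphi(\zeta+t)=\operatorname{Re}Q(t)+H(t)+O(|t|^3)$, where $Q$ is a holomorphic quadratic and $H$ is the Levi form. If $H>0$, then $1/\int e^{-2BH}$ equals $B^d$ times the density of $M(\varphi)$ at $\zeta$.

(a) Take a cutoff $\theta\in C_c^\infty(U)$ equal to $1$ near $K$. Put $\psi=w^r-2\varepsilon\theta$ and $\varphi=w^r+C\varepsilon|\zeta|^2$. Here $C$ depends only on $\theta$, and makes the Levi form of $\varphi$ strictly larger than that of $\psi$. Give $X$ the norm of $L^2(U,e^{-2B\psi})$.

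For $\zeta\in\operatorname{supp}\theta$ and $|t|$ below a fixed radius, $\psi(\zeta+t)\le\operatorname{Re}Q(t)+H(t)$, with $Q$ taken from $\psi$ and $H$ from $\varphi$. Averaging $|F(\zeta+t)e^{-BQ(t)}|^2$ over the circles $\{e^{is}t\}$ gives
$$
\sup_{F\in X,\ \|F\|=1}|F(\zeta)|^2e^{-2B\psi(\zeta)}\le(1+o(1))\,B^d\times\text{density of }M(\varphi)\text{ at }\zeta,
$$
uniformly on $\operatorname{supp}\theta$. On the rest of $U$, this bound and the hypothesis make the left side $O(B^de^{-2\varepsilon B})$. The left side integrates over $U$ to $\dim X$. Hence $a-\varepsilon\le M(\varphi)(U)$. Let $\varepsilon$ and $r$ decrease to zero, use (F2), and shrink $U$ to $K$.

(b) Fix $\zeta$. Multiply $e^{BQ(t)}$ by a fixed cutoff, equal to $1$ near $t=0$ and supported where $\varphi(\zeta+t)-\operatorname{Re}Q(t)\ge c|t|^2$. The $\bar\partial$ of the product has exponentially small weighted norm.

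By Hörmander (1990, Lemma 4.4.1), the equation $\bar\partial f=g$, for closed $g$, has a solution with $\int|f|^2e^{-2B\varphi}\le2\int|g|^2e^{-2B\varphi}/\lambda$. Here $\lambda$ is the least Levi eigenvalue of $2B\varphi$. So an exponentially small correction makes the product entire. The correction is holomorphic near $\zeta$, so its weighted value at $\zeta$ is also exponentially small.

By Laplace's method, the weighted Bergman function $\sup_{\|F\|=1}|F(\zeta)|^2e^{-2B\varphi(\zeta)}$ is at least $(1-o(1))B^d$ times the density of $M(\varphi)$. By Fatou's lemma, its integral over $W$ is at least $(M(\varphi)(W)-o(1))B^d$. Each linear condition lowers this integral by at most one. After all the conditions are imposed, it still exceeds the volume of $W$. ∎

We can now identify the approximation error.

**Theorem 1.** *There is a largest subsolution $u$ of (3), and $u_B\to u$ in $L^1_{\rm loc}(\mathbb C^d)$, in probability. Consequently, in probability,*
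$$
\tfrac1B\log D_B\to u\quad\text{locally in measure on }\mathbb R^d,
$$
*and $\max_KD_B\le e^{B(\max_Ku+o(1))}$ for every compact $K\subset\mathbb R^d$.*

*Proof.* Take a regular sequence. By Lemma 1 and (F1), pass to a subsequence along which $u_B\to w$, with $w\le h$ psh and symmetric. We show that $w$ dominates every subsolution and is itself a subsolution. This identifies all limit points. The remaining claims then follow from Lemmas 1 and 2 and from (4).

*Step 1: $w$ dominates every subsolution $v_0$.* By (F3), we may replace $v_0$ by its maximum with its reflection, so that it is symmetric. For small $t>0$, put
$$
v=(1-2t)v_0+tv_*+t\chi .
$$
Then $v\le h-t\log(1+|\zeta|)$, and (F3) gives $M(v)\ge\mu+t^dM(\chi)$. It suffices to prove $w\ge v$ and let $t\to0$.

Suppose that $w\ge v$ fails. Then it fails on a set of positive volume. Choose $c>0$ such that $\{v>w+c\}$ has positive volume and $\mu\{v=w+c\}=0$. On the first set, $M(v)$ has strictly more mass than $\mu$. So there are $\varepsilon\in(0,c/6)$ and an open ball $U$ centered at $0$ with
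$$
M(v)\big(U\cap\{v>w+c\}\big)>\mu\{v\ge w+c-6\varepsilon\}+\mu(U^c)+\varepsilon .
$$

We next smooth this inequality. The function
$$
\max(v,w+c-\varepsilon)-\max(v-\varepsilon,w+c-\varepsilon)
$$
is a difference of locally bounded psh functions and takes values in $[0,\varepsilon]$. It equals $\varepsilon$ on $\{v>w+c\}$ and vanishes off $\{v>w+c-\varepsilon\}$. By (F2),
$$
\liminf_{s\downarrow0}M(v^s)\big(U\cap\{v>w+c-\varepsilon\}\big)\ge M(v)\big(U\cap\{v>w+c\}\big).
$$
Take $\varphi=v^s$ with $s$ small, and then $W=U\cap\{\varphi>w^{s'}+c-\varepsilon\}$ with $s'$ small. Monotone convergence of the sets involved gives
$$
M(\varphi)(W)>\mu\{\varphi\ge w+c-6\varepsilon\}+\mu(U^c)+\varepsilon. \tag{5}
$$
We may also assume $\varphi\le h+\varepsilon-t\log(1+|\zeta|)$.

Let $r$ correspond to $\varepsilon$ in the definition of regularity. Impose $L_jF=0$ in each of three cases:

- $j$ is not good;
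- $\xi_j\notin U$;
- $\varphi(\xi_j)\ge w^r(\xi_j)+c-6\varepsilon$.

The last two cases describe closed sets, and $w^r\ge w$. So the number of conditions, divided by $B^d$, is asymptotically at most the right side of (5). Lemma 3(b) supplies $F$ and $\zeta\in W$ with
$$
|F(\zeta)|\ge e^{B\varphi(\zeta)}>e^{B(w^{s'}(\zeta)+c-\varepsilon)}. \tag{6}
$$

The mean value inequality on balls of radius $1/B$ gives $|F|\le B^{O(1)}e^{B\varphi}$ on $U$. It also gives $|F|\le B^{O(1)}e^{B(h+\varepsilon)}(1+|\cdot|)^{-tB}$ everywhere. By (2), $F=\hat\sigma$ with $\|\sigma\|\le B^{O(1)}e^{\varepsilon B}$. By (4), every index on which no condition was imposed satisfies
$$
|L_jF|/\Delta_j\le B^{O(1)}e^{B(c-4\varepsilon)}.
$$

Write $e_\zeta=\sum_jc_jz_j+f$ with $\|f\|_\infty=E(\zeta)$. Reducing modulo $V_j$ shows that $|c_j|\Delta_j\le2E_j(\zeta)$. Integrating against $\sigma$ and using (4), we get
$$
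|F(\zeta)|\le E(\zeta)\|\sigma\|+\sum\nolimits_j|c_j||L_jF|\le e^{B(w^{s'}(\zeta)+c-3\varepsilon)}
$$
for large $B$. This contradicts (6).

*Step 2: $w$ is a subsolution.* Step 1 gives $w\ge v_*$, so $w$ is locally bounded. Let $O\subset\mathbb R^d$ be bounded, open and symmetric, and put $K=\bar O$. Fix $\varepsilon$, the corresponding $r$, and a bounded open $U\supset K$ in $\mathbb C^d$.

For each good $j$ with $\xi_j\in O$, the Hahn–Banach theorem gives a measure of norm one that annihilates $V_j$ and integrates $z_j$ to $\Delta_j$. Its transform $F_j$ satisfies
$$
|F_j|\le E_j,\qquad L_kF_j=\Delta_j1_{k=j}. \tag{7}
$$
These functions are linearly independent, and for large $B$ there are at least $(\mu(O)-2\varepsilon)B^d$ of them. For $F=\sum a_jF_j$, (4) gives
$$
|a_j|=|L_jF|/\Delta_j\le e^{2\varepsilon B}\sup_K|F|e^{-Bw^r}. \tag{8}
$$
By (4) and (7), it follows that $\sup_U|F|e^{-Bw^r}\le e^{4\varepsilon B}\sup_K|F|e^{-Bw^r}$. Lemma 3(a) yields $\mu(O)\le M(w)(\bar O)$. Both measures are symmetric, so $\mu\le M(w)$. ∎

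We call the open set $S=\{\xi\in\mathbb R^d:u(\xi)<0\}$ the *pass band*. On its compact subsets, frequencies are reproduced with exponentially small error.

**The Role of Randomness.** Equidistribution of the frequencies does not suffice for Theorem 1. Let $d\ge2$, and round the first coordinate of every $\xi_j$ to a multiple of $B^{-1/2}$. The frequencies stay distinct and keep the same limiting distribution. But for $x\in\operatorname{int}\Omega$ and large $B$, the function $\sin(\pi\sqrt B\zeta_1)e^{-iB\zeta\cdot x}$ is the transform of a measure of norm one that annihilates $V$. Hence $u_B\to h$, and no pass band appears for any $\alpha$.

## 4 Canonical Correlation Analysis (CCA)

Given two views $X$ and $Y$, ridgeless RCCA maximizes the correlation of $f(X)$ and $g(Y)$ over real $f\in V_x$ and $g\in V_y$. We write $\hat\rho$ for the population value of this maximum. To compute it, we need the share of each frequency that the span retains, including outside the pass band.

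### 4.1 The Filter of Randomized CCA

**Theorem 2.** *There is a function $\ell:\mathbb R^d\to[0,1]$ such that*
$$
M(u)=(\alpha p+\omega\ell)\,d\xi,\qquad \ell=0\ \text{ on }S,\qquad \alpha p+\omega\ell\le\omega\ \text{ a.e. off }S .
$$
*If $P$ is uniform on $\Omega$, then for every $\theta\in L^1(\mathbb R^d)$, in probability,*
$$
\int D_B(\xi)^2\,\theta(\xi)\,d\xi\ \longrightarrow\ \int\ell(\xi)\,\theta(\xi)\,d\xi .
$$

*Proof.* Put $\nu=M(u)-\mu$.

*Step 1: the form of $\nu$.* Every point outside the closed set $\mathbb R^d\setminus S$ has a ball $U$ around it such that either $\bar U$ misses $\mathbb R^d$ or $\max_{\bar U}u<\min_{\bar U}h$. Since $\mu\le M(Ch)$, (F4) gives solutions of $M(w_r)=\mu$ in $U$ with boundary values $u^r$. As $r\downarrow0$ they decrease to a function $w\ge u$. This function has $M(w)=\mu$, and its upper boundary limits are at most $u$.

We have $w\le h$, by (F4) in the first case and by the maximum principle in the second. Also $\mu(\partial U)=0$. So replacing $u$ by $w$ in $U$ gives a subsolution. Maximality forces $u=w$, and hence $\nu(U)=0$.

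On $\mathbb R^d\setminus S$ we have $u=h$. There, (F3) applied to $\max(u,h)=h$ gives $M(u)\le\omega\,d\xi$. This proves the first assertion.

For the second, let $Z$ be the space of transforms $\hat\sigma$, where $\sigma$ has a density in $L^2(\Omega)$ and annihilates $V$. Give $Z$ the norm of $L^2(\mathbb R^d)$. By Plancherel's theorem,
$$
\sup_{G\in Z,\ \|G\|=1}|G(\zeta)|^2=\omega B^dD_B(\zeta)^2. \tag{9}
$$
On $\mathbb R^d$, the functions $D_B^2$ and $\ell$ are even and bounded by one. It therefore suffices to prove that $\omega\int_OD_B^2\to\nu(O)$ when $O$ is a symmetric finite union of bounded open boxes.

*Step 2: the upper bound.* Take a regular sequence along which $\omega\int_OD_B^2\to a$. Among subsets of $K=\bar O$ with at most $n_0=\lceil\omega|O|B^d\rceil$ points, let $\Gamma$ maximize the determinant of the reproducing kernel matrix of $Z$. The empty set has determinant one.

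Deleting a point cannot increase the determinant. So each $y\in\Gamma$ has a function $G_y\in Z$ of norm at most one that equals $1$ at $y$ and vanishes on the rest of $\Gamma$.

If $|\Gamma|<n_0$, adding a point cannot increase the determinant either. Then the Bergman function of the subspace vanishing on $\Gamma$ is at most one on $O$, and (9) gives
$$
|\Gamma|\ge\omega B^d\int_OD_B^2-|O|.
$$
This inequality also holds when $|\Gamma|=n_0$.

Take the functions $F_j$ from (7). Consider $F=\sum a_jF_j+\sum a_yG_y$ with $\sup_K|F|e^{-Bu^r}\le1$. Since $L_jG_y=0$, (8) still gives $|a_j|\le e^{2\varepsilon B}$. On $\mathbb R^d$ we have $|F_j|\le1$ and $u^r\le C\varepsilon$. Hence
$$
|a_y|=\Big|F(y)-\sum\nolimits_ja_jF_j(y)\Big|\le e^{C'\varepsilon B}.
$$
In particular, the functions $F_j$ and $G_y$ are linearly independent. By (4) and (9), each is at most $e^{B(u^r+\varepsilon)}$ in modulus on any fixed bounded set. Lemma 3(a) gives $\mu(O)+a\le M(u)(K)$, that is, $a\le\nu(O)$.

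*Step 3: the lower bound.* For small $t>0$, let $u_t$ and $\nu_t$ be the solution and the slack for the smaller body $(1-t)\Omega$. By (F3),
$$
(1-2t)u+tv_*\le u_t\le u .
$$
So $u_t\to u$ locally uniformly as $t\to0$, and $\nu_t\to\nu$ weakly.

Fix $t$. Add an independent batch of features with intensity $1_O\nu_t$, which has a bounded even density by Step 1. The function $u_t$ is a subsolution for $\mu+1_O\nu_t$ on $(1-t)\Omega$, and so it is still the largest one. Almost surely, every new frequency lies in $O$ and satisfies $u_t(\xi_i)=0$.

The proof of Theorem 1 applies to the combined features on $(1-t)\Omega$. Along a regular sequence, (4) gives at least $(\nu_t(O)-2\varepsilon)B^d$ new indices with $\Delta_i\ge e^{-2\varepsilon B}$. Let $F_i$ be their functions (7), which are transforms of measures on $(1-t)\Omega$. With $n=2\lfloor tB/2\rfloor$, set
$$
G_i(\zeta)=\big(\Phi(\zeta-\xi_i)^n+\Phi(\zeta+\xi_i)^n\big)F_i(\zeta).
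$$
The multiplier is even, is at least one at $\pm\xi_i$, and is the transform of a smooth function supported in $t\Omega$. Therefore $G_i\in Z$. Moreover $L_kG_i=0$ for every index $k\ne i$, old or new, and $|L_iG_i|\ge e^{-2\varepsilon B}$.

For $G=\sum a_iG_i$, (9) now gives $|a_i|\le B^{O(1)}e^{2\varepsilon B}\|G\|$. Let $O_s$ be the $s$-neighbourhood of $O$ in $\mathbb R^d$. Outside $O_s$ we have $|\Phi(\xi\pm\xi_i)|\le e^{-c}$, with $c=c(s)>0$. Since $\Phi\in L^2(\mathbb R^d)$,
$$
\|G\|_{L^2(\mathbb R^d\setminus O_s)}\le B^{O(1)}e^{2\varepsilon B-c(n-1)}\|G\|=o(1)\|G\|,
$$
provided $2\varepsilon<ct$. Summing over an orthonormal basis of the span of the $G_i$ gives
$$
\liminf\ \omega\int_{O_s}D_B^2\ge\nu_t(O)-2\varepsilon .
$$
By Lemma 2(b), this bound and that of Step 2 hold in probability. Let $\varepsilon$, $s$ and $t$ tend to zero, in that order. ∎

Thus $1-\ell$ is the implicit regularization filter. Taking $\theta=p$, the uncentered kernel variance left outside the span of RPCA tends to $\int\ell p$. For RCCA we obtain the following.

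**Corollary.** *Let each view have its own domain, marginal and features as in Section 2.*

*(a) Let $f(X)$ and $g(Y)$ be real with unit variance. Suppose they are superpositions of frequencies from fixed compact subsets of $S_x$ and $S_y$, with coefficients of total modulus $e^{o(B)}$. Then, for any joint distribution, $\hat\rho\ge\operatorname{corr}(f(X),g(Y))-e^{-cB}$ with probability tending to one, for some $c>0$.*

*(b) Let the marginals be uniform, and let the joint density relative to their product be $1+\rho f(x)g(y)$, with $0<\rho<1/2$. Here $f$ and $g$ are the standardized versions of $\cos(B\xi\cdot x+b)$ and $\cos(B\xi'\cdot y+b')$. Draw $\xi,\xi',b,b'$ independently, the phases uniformly and the frequencies from bounded densities $\theta_x,\theta_y$ that vanish near zero. Then*
$$
\mathbb E\,\hat\rho^{\,2}\ \longrightarrow\ \rho^2\int(1-\ell_x)\theta_x\int(1-\ell_y)\theta_y .
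$$

*Proof.* In (a), Theorem 1 shows that $f$ and $g$ are exponentially close to $V_x$ and $V_y$. In (b), the cross-covariance operator has rank one, so
$$
\hat\rho^{\,2}=\rho^2\big(1-\operatorname{dist}_{L^2}^2(f,V_x+\mathbb C1)\big)\big(1-\operatorname{dist}_{L^2}^2(g,V_y+\mathbb C1)\big).
$$
The variance of each cosine tends to $1/2$ uniformly. Averaged over the phase, its squared distance to the span is half that of $e_\xi$. Adding the constant function changes $\int D_B^2\theta$ by $O(B^{-d})$. Theorem 2 finishes the proof. ∎

**Extension to Finite Samples.** By the proof of Lemma 1, orthonormal bases of $V_x+\mathbb C1$ and $V_y+\mathbb C1$ are bounded by $B^{O(1)}$ with probability tending to one. Suppose the sample size exceeds a sufficiently large power of $B$. Chebyshev's inequality then makes the empirical covariance matrices in these bases consistent in operator norm. So the sample value of $\hat\rho$ is within $o(1)$ of the population value.

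**Extension to RDC.** The Randomized Dependence Coefficient (Lopez-Paz et al., 2013) applies RCCA after a copula transformation, which makes a continuous scalar variable uniform. With the features (1), its population version is therefore described by the case $d=1$, solved below.

## 5 Examples

### 5.1 The Nyquist Transition

If $\alpha p\le\omega$ almost everywhere, then $h$ is a subsolution. So $u=h$, the pass band is empty, and
$$
1-\ell=\alpha p/\omega .
$$
Otherwise, Theorem 2 shows that $S$ contains $\{\alpha p>\omega\}$ up to a null set. The pass band therefore opens exactly when $\alpha$ exceeds $\omega/\|p\|_\infty$.

Below this threshold the filter is proportional to $p$. Above it, the filter equals one on an open set. For the Gaussian kernel, it never has the ridge form $p/(p+\lambda)$ with $\lambda>0$.

### 5.2 Scalar Variables

**Proposition 1.** *Let $\Omega=[-1,1]$. Let $p$ be $C^1$ and strictly decreasing on $(0,\infty)$, with $\pi\alpha p(0)>1$. Put*
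$$
A(r)=\alpha\int_{-\pi/2}^{\pi/2}p(r\sin s)\,ds,
$$
*and let $R$ be the unique positive solution of $A(R)=1$. Then $S=(-R,R)$, and*
$$
u(\xi)=-\int_{|\xi|}^R\sqrt{r^2-\xi^2}\,|A'(r)|\,dr\quad(|\xi|<R),\qquad
\ell(\xi)=\int_R^{|\xi|}\frac{|\xi|\,|A'(r)|}{\sqrt{\xi^2-r^2}}\,dr\quad(|\xi|>R).
$$

*Proof.* For $d=1$, $M$ is the Laplacian divided by $2\pi$, and here $\omega=1/\pi$. Let $g_r(\zeta)=\operatorname{Re}\sqrt{r^2-\zeta^2}$, with the principal root. Then $g_0=h$ and $0\le g_r-h\le r$. The measure $M(g_r)$ has density $|\xi|/(\pi\sqrt{\xi^2-r^2})$ on $|\xi|>r$ and vanishes elsewhere. Set
$$
v=h+\int_0^R(g_r-h)A'(r)\,dr=A(0)h+\int_0^Rg_rA'(r)\,dr .
$$
Then $h-C\le v\le h$. On the real line, $v$ vanishes exactly where $|\xi|\ge R$. The density of $\pi M(v)$ is
$$
A(0)+\int_0^{\min(|\xi|,R)}\frac{|\xi|A'(r)}{\sqrt{\xi^2-r^2}}\,dr .
$$
By Abel's inversion formula, the same expression with upper limit $|\xi|$ equals $\pi\alpha p(\xi)$. So $v$ is a subsolution with the stated slack.

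Off the slits $\{\xi\in\mathbb R:|\xi|\ge R\}$, the difference $u-v$ is subharmonic and bounded above. On the slits it is at most zero. The maximum principle gives $u\le v$, and hence $u=v$. ∎

For the Gaussian kernel, with $p$ standard normal, the cutoff solves
$$
\alpha\sqrt{\pi/2}\;e^{-R^2/4}I_0(R^2/4)=1,
$$
where $I_0$ is the modified Bessel function. As $\alpha$ grows, $R\sim\alpha$. The features reach the Nyquist density only up to $|\xi|\sim\sqrt{2\log\alpha}$, so nearly all of the pass band lies where they are sparse.

### 5.3 Many Features

The same effect occurs in every dimension. Write $a(\xi)=\frac12(\max_\Omega x\cdot\xi-\min_\Omega x\cdot\xi)$.

**Proposition 2.** *The pass band always has volume $|S|\le\alpha/\omega$. Let $N=(d!\,\alpha)^{1/d}$. For every compact $K\subset\{\xi:a(\xi)<1\}$ and all large $\alpha$, the set $NK$ is contained in $S$.*

*Proof.* For uniform $P$, Plancherel's theorem gives $\omega B^d\int(1-D_B^2)=\dim V$. Hence $\omega\int(1-\ell)\le\alpha$, which bounds $|S|$.

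The function $q(r)=\max_{|\zeta|\le r}u/N$ is convex in $\log r$. Fix $\kappa\in(0,1)$. We claim that its slope at some fixed radius $r_0$ is at least $\kappa$ for all large $\alpha$.

If not, along some sequence $\alpha_n\to\infty$ the functions $w_n=u/N-q(1)$ converge in $L^1_{\rm loc}$ to a psh function $w\le\kappa\log^+|\zeta|$. They satisfy $M(w_n)\ge p\,d\xi/d!$. By (F2) and (F3), so do the upper semicontinuous regularizations of $\sup_{k\ge n}w_k$, which decrease to $w$. The same two facts give
$$
M(\max(w,-T))\ge1_{w\ge-T}\,p\,d\xi/d!\qquad(T>0).
$$
For large $T$ this contradicts (F5), and the claim follows.

By convexity, $q(r)\le C+\kappa\log(r/N)$ for $r_0\le r\le N$, where $C=\max_{|\zeta|\le1}h$. Let $v$ be any $L^1_{\rm loc}$ limit of $u(N\zeta)/N$ as $\alpha\to\infty$. Since $\kappa<1$ was arbitrary, $v\le h$ and $v\le C+\log|\zeta|$ near zero.

Fix a nonzero $\xi\in K$ and write $a=a(\xi)$. After subtracting a multiple of $\operatorname{Im}t$, the function $t\mapsto v(t\xi)$ is at most $a|\operatorname{Im}t|$, and at most $\log|t|+O(1)$ near zero. The maximum principle off the real slits $|t|\ge1/a$ bounds it by
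$$
\operatorname{Re}\sqrt{1-a^2t^2}+\log\left|\frac{at}{1+\sqrt{1-a^2t^2}}\right| .
$$
This is negative at $t=1$. Hence $\max_Kv<0$. By (F1), $u(N\xi)<0$ on $K$ for all large $\alpha$; subsequences tending to $-\infty$ satisfy this trivially. ∎

In the original units, $NB\sim(d!\,m)^{1/d}$. So for large $\alpha$, the pass band contains essentially every frequency vector $\xi$ with $a(\xi)<(d!\,m)^{1/d}$. This range depends on the domain and the number of features, and on neither the kernel nor its width.
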